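# A SIMPLE ANALYSIS OF STREAMING $\ell_p$ FLOW SPARSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakrabarti, Jiang, Woodruff, and Yasuda showed that $\tilde O(\varepsilon^{-2}n^{\max\{1,q/2\}})$ columns of $A\in\mathbb R^{n\times d}$, chosen online, preserve $\min_{Ax=b}\|x\|_p$ within a factor $1+\varepsilon$, where $q=p/(p-1)$. Their proof invokes online Lewis weight sampling, whose analysis rests on chaining. We give a self-contained proof of the full theorem, including its memory bounds for real and integer inputs. We write $|x|^q$ *exactly* as an integral of Gaussian-smoothed threshold functions, and control all of these at once by Markov's and Jensen's inequalities. The argument covers every $q\in[1,\infty)$ and uses no symmetrization, chaining, covering numbers, or matrix concentration. We also replace their information-theoretic lower bound for outputting a solution by a short counting argument, which gives a stronger bound.

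## 1 INTRODUCTION

Given $A\in\mathbb R^{n\times d}$ with $n\ll d$, a vector $b\in\mathbb R^n$, and capacities $C=\mathrm{diag}(c_1,\dots,c_d)$, underdetermined $\ell_p$ regression asks for

$$\mathrm{cost}(C,b):=\min_{Ax=b}\|C^{-1}x\|_p .$$

A zero capacity $c_j$ forces $x_j=0$, and an infeasible instance has infinite cost. For the incidence matrix of a graph this is the $\ell_p$ flow problem, which includes electrical flow ($p=2$) and undirected maximum flow ($p=\infty$). Chakrabarti et al. (2025) study the problem when $A$ is too large to store.

**Definition 1.1** (Column-arrival stream). The pairs $(a^j,c_j)$, where $a^j$ is column $j$ of $A$, and the vector $b$ are each read once, in an arbitrary fixed order. Columns are stored *online* if each is kept or rejected on arrival and no kept column is later discarded.

### 1.1 OUR CONTRIBUTIONS

Fix $p\in(1,\infty]$ and let $q=p/(p-1)\in[1,\infty)$. As in the earlier work, constants and exponents of logarithms may depend on $p$. The algorithm is given $n$, $d$, and $\varepsilon,\delta\in(0,1)$. An unsubscripted norm is the Euclidean or spectral norm.

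#### 1.1.1 ESTIMATING THE MINIMUM COST

**Definition 1.2** (Flow sparsifier). A diagonal matrix $S$ is a *$\beta$-approximate $\ell_p$ flow sparsifier* if $\mathrm{cost}(C,b)\le\mathrm{cost}(SC,b)\le\beta\,\mathrm{cost}(C,b)$.

**Definition 1.3** (Online condition number). Let $V_j$ consist of the first $j$ columns of $V$, and let $V_j^+$ be its pseudoinverse. Then $\kappa^{\mathsf{OL}}(V):=\|V\|\max_j\|V_j^+\|$.

We reprove the main theorem of Chakrabarti et al. (2025, Theorem 1).

**Theorem 1.** *There is a one-pass column-arrival algorithm whose output is, with probability at least $1-\delta$, a $(1+\varepsilon)$-approximate $\ell_p$ flow sparsifier for every $b$. It stores at most $s$ columns of $AC$, online, where:*

1. *For real inputs, $s=O(\varepsilon^{-2}n^{\max\{1,q/2\}})\operatorname{polylog}(d,\kappa^{\mathsf{OL}}(AC),1/\delta)$, and the additional space is $O(n^2)$ words.*
2. *If $AC$ has integer entries of magnitude at most $\operatorname{poly}(d)$, then $s=O(\varepsilon^{-2}n^{\max\{1,q/2\}})\operatorname{polylog}(d,1/\delta)$, and the additional space is $O(n^2\log d)$ bits.*

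**Earlier proofs.** Duality reduces Theorem 1 to preserving $\|CA^\top y\|_q$ for all $y$ simultaneously. This is the difficult step, and the original proof cites Woodruff & Yasuda (2023) for it. Following Cohen & Peng (2015), that paper symmetrizes the sampling error and builds an auxiliary matrix with small Lewis weights. It then applies bounds on Rademacher processes from Banach space theory (Talagrand, 1990; 1995; Ledoux & Talagrand, 1991).

Short arguments are known for $q=1$, by contraction, and for $q=2$, by matrix concentration. For all $q\le2$, Jambulapati et al. (2024) give a chaining proof based on iterated covering. The closest work to ours is Dai & Kosov (2026), which avoids chaining for $q\le 2$. Like us, they expand $|x|^q$ as a positive combination of bounded functions. They lift these functions to operators on spaces of polynomials, and combine the Lieb–Tropp inequality with a new trace estimate. For general $q>2$, the proofs we know that reach $\varepsilon^{-2}$ use chaining or majorizing measures; see also Guédon & Rudelson (2007) and Dai et al. (2026).

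| Analysis | Range | Source of uniformity in $y$ |
|---|---|---|
| Woodruff & Yasuda (2023) | all $q$ | symmetrization, auxiliary matrix, chaining |
| Jambulapati et al. (2024) | $q\le2$ | dual Sudakov, iterated covering, chaining |
| Dai & Kosov (2026) | $q\le2$ | polynomial lifting, Lieb–Tropp, trace estimate |
| This paper | all $q\ge1$ | Gaussian shift, Markov, Jensen |

Table 1: Analyses of $\ell_q$ sampling. The earlier ones give better logarithmic factors, which Theorem 1 leaves unspecified.

**Our approach.** Averaging a random function over a Gaussian perturbation of its argument turns a pointwise exponential moment bound into a uniform bound. This is the PAC-Bayesian margin argument of Langford & Shawe-Taylor (2002) and McAllester (2003). It was applied to quadratic forms by Oliveira (2016) and, with truncated perturbations, to tensors by Zhivotovskiy (2024). The same Gaussian shift appears in the usual proof of the dual Sudakov inequality.

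The obstacle is that averaging changes the function, and making the noise small enough to ignore costs further powers of $1/\varepsilon$. We therefore keep the noise large. We smooth a *threshold* function and integrate it along the ray through $y$. By scale invariance the result is an exact multiple of $|\langle u,y\rangle|^q$, so there is no smoothing error to estimate. We have not seen this step used before.

The other ingredients are known, and we prove the versions we need. Level sets were used for this problem by Bourgain et al. (1989). Lemma 2.5 is Maurey's empirical method (Pisier, 1981). The duality step is from Chakrabarti et al. (2025). The algorithm is a rounded form of that of Woodruff & Yasuda (2023), and the determinant bound on its weights follows Cohen et al. (2016) and Woodruff & Yasuda (2022).

#### 1.1.2 OUTPUTTING A GOOD SOLUTION

The most involved lower bound of Chakrabarti et al. (2025) also has a short proof, independent of the rest of this paper.

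**Theorem 2.** *Let $\beta\ge1$. Suppose a randomized algorithm compresses each $a\in\{\pm1\}^d$ to at most $B$ bits, from which, with probability at least $2/3$, one obtains $\hat x$ with $\langle a,\hat x\rangle=d$ and $\|\hat x\|_p\le\beta\min_{\langle a,x\rangle=d}\|x\|_p$. Then*

$$B\ge\frac{d}{2(2\beta)^{\max\{2,q\}}}-2 .$$

This implies their Theorem 6, which gives $\Omega(d/(\beta\log d)^{2q})$ and assumes success probability close to $1$. Their Question 1.4 asks whether $\operatorname{poly}(n)\,\tilde O(d/\beta^{2q})$ space suffices. Taking $\beta=d^{1/(2q)}$ shows that, in this model, it does not for $1<p<\infty$.

### 1.2 OPEN QUESTIONS

**Question 1.4.** *Can a scalar smoothing argument recover the sharp logarithmic factor of Dai & Kosov (2026)?*

For $p\le2$ and $n=1$, Theorem 2 matches the $\tilde O(d/\beta^q)$ upper bound of Chakrabarti et al. (2025, Theorem 7).

**Question 1.5.** *For $p>2$ and $n=1$, where between $d/\beta^2$ and $d/\beta^q$ is the space complexity of outputting a solution?*

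## 2 FLOW SPARSIFIERS VIA SMOOTHED THRESHOLDS

Write $V=AC$, with columns $v_1,\dots,v_d$. We begin with the reduction to norm preservation, proved in Appendix A.

**Lemma 2.1** (Duality). *If $(1+\varepsilon)^{-1}\|V^\top y\|_q\le\|SV^\top y\|_q\le\|V^\top y\|_q$ for all $y$, then the diagonal matrix $S$ is a $(1+\varepsilon)$-approximate $\ell_p$ flow sparsifier for every $b$.*

### 2.1 A UNIFORM SAMPLING BOUND

In this subsection, $u_1,\dots,u_d\in\mathbb R^m$ and $w_1,\dots,w_d>0$ satisfy

$$\|u_j\|\le1,\qquad\sum_jw_ju_ju_j^\top=I,\qquad\sum_jw_j\le W.\tag{1}$$

Put $F(y)=\sum_jw_j|\langle u_j,y\rangle|^q$. For $\eta,\delta\in(0,1)$, define

$$L=\sqrt{2\ln(4d)},\qquad\Gamma=2W^{\max\{0,\,q/2-1\}},\qquad\Lambda=\ln^2(4d)+\ln(8/\delta),$$

$$K(W,\eta,\delta)=\eta^{-2}(3L)^q\,\Gamma\Lambda .$$

**Proposition 2.2** (Sampling). *Let $K\ge K(W,\eta,\delta)$. Let $X_1,\dots,X_d$ be independent and centered, with $|X_j|\le1/K$ and $\mathbf EX_j^2\le w_j/K$. With probability at least $1-\delta$,*

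$$\Big|\sum_jX_j|\langle u_j,y\rangle|^q\Big|\le2\eta F(y)\qquad\text{for all }y\in\mathbb R^m.$$

Let $G$ be a standard Gaussian vector in $\mathbb R^m$. The event $\max_j|\langle u_j,G\rangle|\le L$ has probability at least $1-2de^{-L^2/2}=1/2$. Let $Z$ have the law of $G$ conditioned on this event, and note that $Z$ is symmetric. Both vectors are independent of the $X_j$ and appear only in the analysis.

**Lemma 2.3** (Exact layer-cake formula). *There are $\theta_j\in(0,1]$ such that the functions $h_j(z)=\theta_j\mathbf 1\{|\langle u_j,z\rangle|>2L\}$ satisfy*

$$\int_0^\infty\mathbf E_Z\,h_j(t^{-1/q}y+Z)\,dt=(3L)^{-q}|\langle u_j,y\rangle|^q\qquad\text{for all }y.$$

*Proof.* Let $x=\langle u_j,y\rangle$ and $\zeta=\langle u_j,Z\rangle\in[-L,L]$. By symmetry we may assume $x\ge0$. Then $|t^{-1/q}x+\zeta|>2L$ exactly when $t<x^q(2L-\zeta)^{-q}$. Hence the integral equals $\theta_jx^q\,\mathbf E[(2L-\zeta)^{-q}]$. Take $\theta_j=(3L)^{-q}/\mathbf E[(2L-\zeta)^{-q}]$, which is at most $1$ and does not depend on $y$. $\square$

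The price of uniformity at $y$ will be

$$\rho(y)=\min_{k\in\mathbb Z^d}\big(\|y-Uk\|^2+\|k\|_1\big),\qquad\text{where }Uk=\sum_jk_ju_j .$$

Nonzero $k$ are needed only when $q<2$.

**Lemma 2.4** (Smoothing). *Let $\Phi$ be a bounded random function, independent of $G$ and $Z$, with $\mathbf Ee^{\Phi(z)}\le1$ for each $z\in\mathbb R^m$. With probability at least $1-\delta/2$,*

$$\mathbf E_Z\,\Phi(y+Z)\le\ln(8/\delta)+\rho(y)\ln(4d)\qquad\text{for all }y.$$

*Proof.* The random variable

$$Y=\sum_{k\in\mathbb Z^d}(4d)^{-\|k\|_1}\,\mathbf E_G\,e^{\Phi(Uk+G)}$$

has mean at most $(1+\frac2{4d-1})^d\le e^{2/3}<2$. By Markov's inequality, $Y\le4/\delta$ with probability at least $1-\delta/2$. Suppose this holds. For any $y$ and $k$, put $g=y-Uk$. Shifting the Gaussian by $g$, restricting to the event that defines $Z$, and applying Jensen's inequality with $\mathbf EZ=0$ gives

$$\frac4\delta(4d)^{\|k\|_1}\ \ge\ \mathbf E_G\,e^{\Phi(Uk+G)}\ =\ \mathbf E_G\,e^{\Phi(y+G)-\langle g,G\rangle-\|g\|^2/2}\ \ge\ \tfrac12\,e^{\mathbf E_Z\Phi(y+Z)-\|g\|^2/2}.$$

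Take logarithms and choose $k$ attaining $\rho(y)$. $\square$

**Lemma 2.5** (Bounding the price). *For all $y$, $\rho(y)\le\max\{1,\Gamma F(y)\}$.*

*Proof.* Write $x_j=\langle u_j,y\rangle$. If $q\ge2$, take $k=0$. By (1) and Hölder's inequality,

$$\|y\|^2=\sum_jw_jx_j^2\le W^{1-2/q}F(y)^{2/q}\le(\Gamma F(y))^{2/q}\le\max\{1,\Gamma F(y)\}.$$

If $q<2$, choose the $k_j$ independently at random. Set $k_j=0$ when $|x_j|\le1$. Otherwise let $k_j$ be $\operatorname{sign}(x_j)$ times a Poisson variable of mean $w_j|x_j|$, so that $\mathbf Ek_j=w_jx_j$ and $\operatorname{Var}k_j=\mathbf E|k_j|=w_j|x_j|$. Since $y=\sum_jw_jx_ju_j$ and $\|u_j\|\le1$,

$$\rho(y)\le\mathbf E\big(\|y-Uk\|^2+\|k\|_1\big)\le\Big\|\sum_{|x_j|\le1}w_jx_ju_j\Big\|^2+2\sum_{|x_j|>1}w_j|x_j| .$$

By (1), the matrix with columns $\sqrt{w_j}\,u_j$ has norm $1$. So the first term is at most $\sum_{|x_j|\le1}w_jx_j^2$. As $1\le q<2$, the total is at most $2F(y)=\Gamma F(y)$. $\square$

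*Proof of Proposition 2.2.* For each sign $\sigma\in\{\pm1\}$, let

$$\Phi_\sigma(z)=\eta K\sum_j(\sigma X_j-\eta w_j)\,h_j(z).$$

Since $|\eta KX_j|\le1$ and $0\le h_j\le1$, we have $\Phi_\sigma\le d$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbf Ee^{\sigma\eta KX_jh_j(z)}\le e^{\eta^2Kw_jh_j(z)}$, so $\mathbf Ee^{\Phi_\sigma(z)}\le1$. With probability at least $1-\delta$, the conclusion of Lemma 2.4 thus holds for both signs.

By homogeneity it suffices to consider $y$ with $\Gamma F(y)=1$. Lemma 2.5 gives $\rho(t^{-1/q}y)\le1/t$ for $0<t\le1$. In particular $\rho(y)\le1$. This forces $\|y\|\le1$, because either the minimizing $k$ is zero or $y=\pm u_j$ for some $j$. For $t\ge1$ we therefore have $|\langle u_j,t^{-1/q}y+Z\rangle|\le1+L\le2L$, and every $h_j$ vanishes at $t^{-1/q}y+Z$. Lemma 2.3 now yields

$$\begin{aligned}
\frac{\eta K}{(3L)^q}\Big(\sigma\sum_jX_j|\langle u_j,y\rangle|^q-\eta F(y)\Big)
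&=\int_0^1\mathbf E_Z\,\Phi_\sigma(t^{-1/q}y+Z)\,dt\\
&\le\frac1d\cdot d+\int_{1/d}^1\Big(\ln\frac8\delta+\frac{\ln(4d)}t\Big)dt\\
&\le\Lambda=\Lambda\Gamma F(y).
\end{aligned}$$

By the choice of $K$, it follows that $\sigma\sum_jX_j|\langle u_j,y\rangle|^q\le2\eta F(y)$. $\square$

### 2.2 ONLINE WEIGHTS

We may assume that $V\ne0$ and $d\ge2$. We may also assume that $n$, $\varepsilon^{-2}$, and $\ln(1/\delta)$ are at most $d$, since otherwise Theorem 1 allows us to keep every column.

Let $R=\{1,\frac12,\dots,2^{-\lceil\log_2d\rceil}\}$ and $M_0=0$. When $v_j$ arrives, perform two deterministic steps.

1. Let $r_j$ be the least $r\in R$ with $v_jv_j^\top\preceq r^2M_{j-1}$, or $r_j=1$ if there is none.
2. Let $w_j$ be $r_j^q$ rounded up to a power of two. Set $u_j=v_j/r_j$ and $M_j=M_{j-1}+w_ju_ju_j^\top$.

Then $r_j^q\le w_j\le\min\{2r_j^q,r_j\}$. Moreover,

$$u_ju_j^\top\preceq M_j,\tag{2}$$

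since either $u_ju_j^\top\preceq M_{j-1}$ or $w_j=1$.

**Lemma 2.6** (Total weight). *We have $\sum_jw_j=O(n\log(d\,\kappa^{\mathsf{OL}}(V)))$. If $V$ has integer entries of magnitude at most $\operatorname{poly}(d)$, then $\sum_jw_j=O(n\log d)$.*

*Proof.* Let $D_j$ be the product of the nonzero eigenvalues of $M_j$, with $D_0=1$. Let $\Delta_j$ be the distance from $v_j$ to $\operatorname{range}M_{j-1}=\operatorname{span}(v_1,\dots,v_{j-1})$. Put $J=\{j:\Delta_j>0\}$, so that $|J|\le n$.

For $j\in J$ we have $r_j=w_j=1$, and a Schur complement gives $D_j=\Delta_j^2D_{j-1}$. For $j\notin J$, the matrix determinant lemma gives

$$D_j=(1+w_j\,u_j^\top M_{j-1}^+u_j)\,D_{j-1}\ge D_{j-1}.$$

Indices with $r_j=\min R$ have $w_j\le1/d$, so their total weight is at most $1$. For every other $j\notin J$, the value $r_j/2$ fails the test in step 1. This means $u_j^\top M_{j-1}^+u_j>1/4$, and so $D_j/D_{j-1}\ge1+w_j/4\ge e^{w_j/5}$. Finally, $w_j/r_j^2\le1/r_j\le2d$, so $M_d\preceq2d\,VV^\top$ and $D_d\le(2d\|V\|^2)^{|J|}$. Multiplying the ratios $D_j/D_{j-1}$ gives

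$$\sum_jw_j\le n+1+5\ln\frac{(2d\|V\|^2)^{|J|}}{\prod_{j\in J}\Delta_j^2}.$$

For $j\in J$, take a unit vector $z\in\operatorname{range}V_j$ orthogonal to $v_1,\dots,v_{j-1}$. Then $\Delta_j=\|V_j^\top z\|\ge1/\|V_j^+\|\ge\|V\|/\kappa^{\mathsf{OL}}(V)$, which proves the first bound. In the integer case, $\prod_{j\in J}\Delta_j^2$ is the Gram determinant of $(v_j)_{j\in J}$, hence a positive integer. Since $\|V\|\le\operatorname{poly}(d)$, the second bound follows. $\square$

### 2.3 THE STREAMING ALGORITHM

*Proof of Theorem 1.* Let $W$ be the applicable bound from Lemma 2.6. Let $K$ be $K(W,\varepsilon/12,\delta/2)$ rounded up to a power of two. This number is known in advance if $q\le2$ or in the integer case. We treat the remaining case at the end.

**Algorithm.** Compute the weights of Section 2.2, and keep $v_j$ independently with probability $\pi_j=\min\{1,Kw_j\}$. Store each kept column with its index and $\pi_j$. Let $\xi_j=1/\pi_j$ if $v_j$ is kept and $\xi_j=0$ otherwise. The output is

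$$S_{jj}=\Big(\frac{\xi_j}{1+\varepsilon/3}\Big)^{1/q}.$$

**Correctness.** Work in $\operatorname{range}M_d$, which contains every $v_j$. Replace $u_j$ by $M_d^{-1/2}u_j$ and $y$ by $M_d^{1/2}y$. This preserves each $\langle u_j,y\rangle$, and by (2) the new vectors satisfy (1).

The variables $X_j=r_j^q(\xi_j-1)$ are independent and centered, because the weights are deterministic. If $\pi_j=1$ then $X_j=0$. Otherwise $|X_j|\le w_j/\pi_j=1/K$ and $\mathbf EX_j^2\le w_j^2/\pi_j=w_j/K$. Apply Proposition 2.2, return to the original coordinates, and use $w_j\le2r_j^q$. With probability at least $1-\delta/2$,

$$\Big|\sum_j(\xi_j-1)|\langle v_j,y\rangle|^q\Big|\le\frac\varepsilon3\,\|V^\top y\|_q^q\qquad\text{for all }y.\tag{3}$$

Since $\frac{1-\varepsilon/3}{1+\varepsilon/3}\ge\frac1{1+\varepsilon}$, the hypothesis of Lemma 2.1 holds.

**Number of columns.** Let $N_j$ be the number kept among the first $j$ columns, and let $\mu_j=\sum_{i\le j}\pi_i$. Then $\mathbf Ee^{N_j}\le e^{(e-1)\mu_j}\le e^{2\mu_j}$. By Markov's inequality and a union bound, $N_j\le2\mu_j+\lceil\ln(2d/\delta)\rceil$ for all $j$, except with probability $\delta/2$. Let the algorithm halt rather than exceed this bound. Its total failure probability is at most $\delta$. Since $\mu_d\le KW$, it always stores at most

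$$s=O\big(\varepsilon^{-2}\,W^{\max\{1,q/2\}}\,(\log d)^{q/2}\,(\log^2d+\log(1/\delta))\big)$$

columns, and it never discards one.

**Additional space.** The algorithm maintains $M_j$ and a constant number of counters. For real inputs this takes $O(n^2)$ words, including the Gaussian elimination for step 1.

For integer inputs, each $w_j/r_j^2$ and each $\pi_j$ is a power of two in $[(2d)^{-q},2d]$. Thus the counters and the entries of $M_j$ are stored exactly in $O(\log d)$ bits each, and a sampling decision needs $O(\log d)$ fair coins. Step 1 asks whether all principal minors of $r^2M_{j-1}-v_jv_j^\top$ are nonnegative. Even if scratch space is charged, each minor can be summed term by term from the Leibniz formula in $O(n\log d)$ bits, as the theorem places no limit on time. The total is $O(n^2\log d)$ bits.

**Unknown condition number.** For real inputs with $q>2$, let $W_j$ be $\max\{1,\sum_{i\le j}w_i\}$ rounded up to a power of two. The values of $W_j$ divide the stream into at most $T=1+\lceil\log_2d\rceil$ deterministic phases. For column $j$, use $K(W_j,\frac{\varepsilon}{12T},\frac{\delta}{2T})$ in place of $K$.

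For a phase ending at column $\ell$, repeat the correctness argument on $v_1,\dots,v_\ell$ with the matrix $M_\ell$, setting $X_j=0$ outside the phase. Except with probability $\delta/(2T)$, the phase contributes at most $\frac{\varepsilon}{3T}\|V^\top y\|_q^q$ to the left side of (3), for all $y$. Summing over phases gives (3). Since $W_j\le2W$, the bound on $s$ grows by a factor $O(\log^2d)$. $\square$

## 3 LOWER BOUNDS

We show that one output vector can serve very few inputs. The split of a Rademacher sum into an $\ell_1$ part and an $\ell_2$ part is classical (Montgomery-Smith, 1990).

*Proof of Theorem 2.* Let $a$ be uniform in $\{\pm1\}^d$. By averaging, fix all coins so that the algorithm succeeds on at least $2/3$ of the inputs. It now has at most $2^{B+1}$ possible outputs. Since $x=a$ is feasible, a successful output $x$ satisfies $\|x\|_p\le\beta d^{1/p}$. We claim that each fixed such $x$ satisfies

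$$\Pr_a[\langle a,x\rangle=d]\le\exp\Big(-\frac d{2(2\beta)^{\max\{2,q\}}}\Big).\tag{4}$$

If $p>2$, then $\|x\|_2\le\beta\sqrt d$, so it suffices to prove (4) for $p\le2$. Let $\tau=(2\beta)^q/2$, so that $\tau^{p-1}=2\beta^p$. Then

$$\sum_{|x_j|>\tau}|x_j|\le\tau^{1-p}\beta^pd=\frac d2,\qquad\sum_{|x_j|\le\tau}x_j^2\le\tau^{2-p}\beta^pd=\frac{\tau d}2 .$$

So $\langle a,x\rangle=d$ requires $\sum_{|x_j|\le\tau}a_jx_j\ge d/2$. By Hoeffding's inequality this has probability at most $e^{-d/(4\tau)}$, which is (4). By a union bound, $2^{B+1}$ times the right side of (4) is at least $2/3$, and the theorem follows. $\square$

## A DUALITY

*Proof of Lemma 2.1.* Let $P=\{Vz:\|z\|_p\le1\}$ and $P'=\{VSz:\|z\|_p\le1\}$. Substituting $x=Cz$ shows that $\mathrm{cost}(C,b)=\inf\{\lambda\ge0:b\in\lambda P\}$. The same formula with $P'$ gives $\mathrm{cost}(SC,b)$.

By Hölder's inequality and its equality case, the compact convex sets $P$ and $P'$ have support functions $\|V^\top y\|_q$ and $\|SV^\top y\|_q$. By hyperplane separation, the hypothesis gives $(1+\varepsilon)^{-1}P\subseteq P'\subseteq P$. Hence $\mathrm{cost}(C,b)\le\mathrm{cost}(SC,b)\le(1+\varepsilon)\,\mathrm{cost}(C,b)$ for every $b$. $\square$
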